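\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{theorem*}{Theorem}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eE}{\mathbb{E}}

\title{Proportional Constraints for Ranking under Implicit Bias:\\ A Short Proof with a Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evaluator who undervalues one group of candidates can produce rankings of poor true quality. Celis, Mehrotra, and Vishnoi~\cite{CMV20} proved that, when utilities are uniformly distributed, nearly all of this loss is repaired by guaranteeing the group a proportional share of every prefix of the ranking. Their proof uses concentration inequalities to locate the candidates in the constrained ranking. We give an elementary one-page proof that does not need to locate them. A deterministic inequality shows that the constrained ranking is at least as good as a fixed interleaving of the two groups, and the expected utility of that interleaving has a closed form. The proof covers all group sizes, drops both regularity assumptions on the position discounts, and improves the guarantee for $n$ positions from $1-O(n^{-\varepsilon/2}+n^{-1})$ to $1-\frac1{n+1}$, which is sharp. We also show that their separate result on utility-dependent constraints can fail for overlapping groups, and prove it for groups that are pairwise disjoint or nested.
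\end{abstract}

\section{Introduction}

Implicit bias leads an evaluator to judge equally able people differently, without intending to, because of the social groups they belong to. In hiring, it can push strong applicants far down a recruiter's list, which harms both the applicants and the employer. One response is to constrain the list. The Rooney Rule, for example, reserves a place on the shortlist for a member of an underprivileged group.

Kleinberg and Raghavan~\cite{KR18} analyzed this rule in a model where the evaluator sees the true, or \emph{latent}, utility of each underprivileged candidate scaled down by a factor $\beta$. Celis, Mehrotra, and Vishnoi~\cite{CMV20} carried the model over to rankings. Their main theorem (Theorem~3.3 there) concerns utilities drawn independently and uniformly from $[0,1]$. It says that an evaluator who must give the underprivileged group at least its proportional share of every prefix loses almost no latent utility in expectation.

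The proof takes about twelve pages. It cuts the ranking into blocks and shows that, with high probability, each block has exactly proportional composition. This requires tail bounds for binomial and hypergeometric variables, estimates of negative moments, and control of the effect of conditioning. The bias $\beta$ enters these estimates, although the constraints do not depend on it.

\medskip
\emph{Can the guarantee be proved without working out which ranking the biased evaluator chooses?}

\subsection{Our contributions}

We show that it can (Theorem~\ref{thm:main}). The complete proof is in Section~\ref{sec:proofmain}. Its only probabilistic input is the mean of a uniform order statistic, and it treats all group sizes and all $\beta\in(0,1]$ at once. The result implies Theorem~3.3 of~\cite{CMV20}, under fewer hypotheses and with the best possible constant.

A separate statement of~\cite{CMV20} (Theorem~3.1 there) asserts that constraints chosen with knowledge of the utilities recover the optimum exactly, for any family of groups. We give a four-item counterexample (Fact~\ref{fact:counter}) and a short proof for groups that are pairwise disjoint or nested (Proposition~\ref{prop:laminar}). The main theorem depends on neither.

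\subsection{Related work}

The closest work is~\cite{CMV20}, and we know of no other proof of its ranking theorem. Later papers obtain guarantees of a similar kind for other problems. Mehrotra, Pradelski, and Vishnoi~\cite{MPV22} treat subset selection with intersecting groups, and Mehrotra and Vishnoi~\cite{MV23} treat submodular objectives. Celis, Kumar, Vishnoi, and Xu~\cite{CKVX24} treat admission to several institutions whose seats are divided between the groups in advance. They allow general utility distributions and, using concentration, bound the relative loss by $O(\sqrt{\log m/m})$ when a constant fraction of $m$ candidates is admitted.

Several of our ingredients are known. Merging sorted lists of the groups to meet prefix constraints is familiar from fair ranking algorithms~\cite{ZBC17,CSV18}. Order statistics are central to~\cite{KR18}, and \cite{CMV20} already evaluate a proportional selection by summing their means. Summation by parts is standard. So is the device of combining two optimality inequalities, as in revealed-preference arguments and the analysis of penalty methods. What we add is that this device compares the constrained ranking with the merged one for \emph{every} draw of the utilities, which removes the need for concentration. The exchange behind Fact~\ref{fact:counter} is the one that~\cite{MPV22} use to show that utility-independent constraints on overlapping groups lose utility.

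\section{Rankings, bias, and constraints}

We use the model of~\cite{CMV20}.

\subsection{Rankings and their utility}

There are $m$ items with latent utilities $w_1,\dots,w_m\ge0$. A ranking $x=(x_1,\dots,x_n)$ is a list of $n\le m$ distinct items. The positions carry discounts $v_1\ge\dots\ge v_n\ge0$, and the value of $x$ with respect to a vector $u\in\mathbb{R}^m$ is
\[
\cW(x,v,u)\coloneqq\sum_{k=1}^n v_k\,u_{x_k}.
\]
This is linear in $u$. Write $S_k(x)\coloneqq\{x_1,\dots,x_k\}$, $u(S)\coloneqq\sum_{i\in S}u_i$, and $v_{n+1}\coloneqq0$. Summation by parts gives
\begin{equation}\label{eq:abel}
\cW(x,v,u)=\sum_{k=1}^n(v_k-v_{k+1})\,u(S_k(x)).
\end{equation}
All coefficients $v_k-v_{k+1}$ are nonnegative. In particular, the latent utility $\cW(x,v,w)$ is maximized by a ranking $x^\star$ that lists the $n$ best items in nonincreasing order of $w$. Throughout, ``best'' refers to latent utility.

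\subsection{Groups and observed utilities}

For the main theorem, the items are partitioned into groups $G_a$ and $G_b$ of sizes $m_a,m_b\ge1$. Given a bias parameter $\beta\in(0,1]$, the evaluator observes $\hat w_i\coloneqq w_i$ for $i\in G_a$ and $\hat w_i\coloneqq\beta w_i$ for $i\in G_b$.

Section~\ref{sec:exact} allows arbitrary groups $G_1,\dots,G_p\subseteq[m]$ with parameters $\beta_1,\dots,\beta_p\in(0,1]$. There $\hat w_i\coloneqq c_iw_i$, where $c_i\coloneqq\prod_{s:\,i\in G_s}\beta_s$.

\subsection{Prefix constraints}

Given lower bounds $L=(L_{ks})$, let $\cK(L)$ be the set of rankings $x$ with $|S_k(x)\cap G_s|\ge L_{ks}$ for every position $k$ and group $G_s$. The evaluator outputs a ranking
\[
\tilde x\in\operatorname*{argmax}_{x\in\cK(L)}\cW(x,v,\hat w).
\]
Our results hold however ties are broken. For two groups, $L(\alpha)$ denotes the bounds $L_{ka}=0$ and $L_{kb}=\alpha k$. The \emph{proportional} constraints are $L(\alpha^\star)$, where $\alpha^\star\coloneqq m_b/m$.

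\section{Theoretical results}

\noindent{\bf Notation.} Let $U_v(\alpha,\beta)\coloneqq\eE[\cW(\tilde x,v,w)]$, where the $w_i$ are independent and uniform on $[0,1]$, the bias is $\beta$, and the constraints are $L(\alpha)$. Thus $U_v(0,1)=\eE[\cW(x^\star,v,w)]$ is the expected optimum.

\subsection{Proportional constraints recover almost all latent utility}

Theorem~3.3 of~\cite{CMV20} assumes that $\beta\in(0,1)$, that $n\le\min(m_a,m_b)$, that the sequence $v$ is convex, and that $(v_1-v_n)/\sum_kv_k=O(n^{-\varepsilon})$ for some $\varepsilon>0$. It concludes that
\[
U_v(\alpha^\star,\beta)=U_v(0,1)\cdot\big(1-O(n^{-\varepsilon/2}+n^{-1})\big).
\]
This is contained in the following statement.

\begin{theorem}\label{thm:main}
Let $\mu\coloneqq\min(m_a,m_b)$. For all $\beta\in(0,1]$, $n\le m$, and $v_1\ge\dots\ge v_n\ge0$,
\[
\frac{\mu}{\mu+1}\,U_v(0,1)\ \le\ U_v(\alpha^\star,\beta)\ \le\ U_v(0,1).
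\]
In particular, if $n\le\min(m_a,m_b)$, then at most a $\frac1{n+1}$ fraction of the expected optimum is lost.
\end{theorem}

\noindent We add three remarks.
\begin{enumerate}
\item The factor $\mu/(\mu+1)$ cannot be increased. Take $v=(1,0,\dots,0)$ and $m_b=\mu\le m_a$. The constraints force a member of $G_b$ into first place, and the evaluator picks the best one. Hence $U_v(\alpha^\star,\beta)=\mu/(\mu+1)$, while $U_v(0,1)=m/(m+1)\to1$ as $m_a\to\infty$.
\item For subset selection ($v_k=1$ for all $k\in[n]$) with $n\le\mu$, the theorem and Equation~\eqref{eq:T} give $U_v(\alpha^\star,\beta)=n\big(1-\frac{n}{2m}+O(n^{-1})\big)$. This recovers Equation~(16) of~\cite{CMV20}.
\item Since counts are integers, the bound $\alpha^\star k$ is equivalent to $\lceil\alpha^\star k\rceil$. If one imposes $\lfloor\alpha^\star k\rfloor$ instead, the theorem still holds, by the same proof with floors in place of ceilings.
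\end{enumerate}

\noindent\emph{Proof sketch of Theorem~\ref{thm:main}.}
Sort each group, and merge the two lists so that every constraint is met with no item to spare. Call the result $y$. Observed utility equals $\beta$ times latent utility, plus a bonus of $1-\beta$ times the contribution of $G_a$. No feasible ranking earns a larger bonus than $y$. So if the evaluator likes a feasible ranking at least as much as $y$, its latent utility must be at least that of $y$. It remains to evaluate $y$. Each of its prefixes consists of a fixed number of the best items of each group, so its expected utility is a sum of two arithmetic progressions. The full proof is in Section~\ref{sec:proofmain}.

\subsection{Exact recovery from utility-dependent constraints}\label{sec:exact}

Theorem~3.1 of~\cite{CMV20} asserts that, for any groups and any $w$, there are bounds $L(w)$ under which $\tilde x$ has optimal latent utility for all $\beta_1,\dots,\beta_p\in(0,1)$. Some restriction on the groups is needed.

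\begin{fact}\label{fact:counter}
There is an instance with $m=4$, $n=p=2$, and $\beta_1=\beta_2=\frac12$ in which, for every $L$ with $\cK(L)\ne\emptyset$, the ranking $\tilde x$ has suboptimal latent utility.
\end{fact}

\noindent The bounds proposed in~\cite{CMV20} do work when no two groups overlap partially.

\begin{proposition}\label{prop:laminar}
Suppose that any two groups are disjoint or nested, and set $L_{ks}\coloneqq|S_k(x^\star)\cap G_s|$. Then $\cW(\tilde x,v,w)=\cW(x^\star,v,w)$ for all $\beta_1,\dots,\beta_p\in(0,1]$.
\end{proposition}

\noindent The proofs are in Sections~\ref{sec:prooflaminar} and~\ref{sec:proofcounter}.

\section{Discussion and limitations}

The comparison between $\tilde x$ and $y$ holds for every nonnegative $w$, and hence for any joint distribution of such utilities. It does rely on there being two groups and a common bias factor within $G_b$.

Uniformity is used only to compare $y$ with $x^\star$, and some assumption is needed there. Suppose that $v=(1,0,\dots,0)$ and that each utility is independently $1$ with probability $q$ and $0$ otherwise. Then the fraction of the expected optimum that is recovered is $\frac{1-(1-q)^{m_b}}{1-(1-q)^m}$, which tends to $m_b/m$ as $q\to0$.

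We do not revisit the experiments of~\cite{CMV20}, or their results on unconstrained rankings (Theorem~3.2 and Equation~(17) there). Our proof uses none of these.

\section{Conclusion and future directions}

Under proportional lower bounds, an evaluator with multiplicative bias can only improve on the rigid proportional interleaving. This takes the bias out of the analysis and leaves a computation with order statistics. It would be useful to find the sharp constant for other utility distributions, and to see what remains of the comparison when the bias varies between members of a group.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
Let $\mu\coloneqq\min(m_a,m_b)$. For all $\beta\in(0,1]$, $n\le m$, and $v_1\ge\dots\ge v_n\ge0$, we have $\frac{\mu}{\mu+1}U_v(0,1)\le U_v(\alpha^\star,\beta)\le U_v(0,1)$.
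\end{theorem*}

\begin{proof}
The upper bound holds because $x^\star$ maximizes latent utility. For the lower bound, put
\[
b_k\coloneqq\lceil\alpha^\star k\rceil\le m_b\qquad\text{and}\qquad a_k\coloneqq k-b_k\le m_a\qquad(0\le k\le n).
\]
When $k$ increases by one, one of $a_k,b_k$ increases by one and the other is unchanged. So there is a ranking $y$ such that each $S_k(y)$ consists of the $a_k$ best items of $G_a$ and the $b_k$ best items of $G_b$. By construction, $y\in\cK(L(\alpha^\star))$.

\medskip
\noindent{\bf Step 1: $\tilde x$ is at least as good as $y$, for every $w$.}
Let $w^a$ agree with $w$ on $G_a$ and vanish on $G_b$, so that
\[
\beta w=\hat w-(1-\beta)\,w^a.
\]
Since $\tilde x$ is feasible, $S_k(\tilde x)$ contains at most $a_k$ items of $G_a$, whereas $S_k(y)$ contains the $a_k$ best. As utilities are nonnegative, $w^a(S_k(\tilde x))\le w^a(S_k(y))$. Equation~\eqref{eq:abel} then gives $\cW(\tilde x,v,w^a)\le\cW(y,v,w^a)$. Since $y$ is feasible, we also have $\cW(\tilde x,v,\hat w)\ge\cW(y,v,\hat w)$. Therefore
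\begin{align*}
\beta\,\cW(\tilde x,v,w)&=\cW(\tilde x,v,\hat w)-(1-\beta)\,\cW(\tilde x,v,w^a)\\
&\ge\cW(y,v,\hat w)-(1-\beta)\,\cW(y,v,w^a)=\beta\,\cW(y,v,w).
\end{align*}
Dividing by $\beta$ and taking expectations, we get $U_v(\alpha^\star,\beta)\ge\eE[\cW(y,v,w)]$.

\medskip
\noindent{\bf Step 2: $y$ is almost as good as $x^\star$, in expectation.}
The $i$-th largest of $g$ independent uniform draws from $[0,1]$ has mean $1-\frac{i}{g+1}$. (The mean is the probability that one further draw falls below it, and that draw is equally likely to take each of the $g+1$ ranks.) So the $j$ largest have expected sum
\begin{equation}\label{eq:T}
T(j,g)\coloneqq\sum_{i=1}^j\Big(1-\frac{i}{g+1}\Big)=j\Big(1-\frac{j+1}{2(g+1)}\Big)=\frac{g}{g+1}\cdot j\Big(1-\frac{j-1}{2g}\Big).
\end{equation}
Fix $k\in[n]$. Both $(j,g)=(a_k,m_a)$ and $(j,g)=(b_k,m_b)$ satisfy $g\ge\mu$ and $\frac{j-1}{g}\le\frac km$. Since $a_k+b_k=k$, the last expression in~\eqref{eq:T} gives
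\[
\eE[w(S_k(y))]=T(a_k,m_a)+T(b_k,m_b)\ \ge\ \frac{\mu}{\mu+1}\cdot k\Big(1-\frac{k}{2m}\Big).
\]
On the other hand, $\frac{k+1}{m+1}\ge\frac km$, so
\[
\eE[w(S_k(x^\star))]=T(k,m)=k\Big(1-\frac{k+1}{2(m+1)}\Big)\ \le\ k\Big(1-\frac{k}{2m}\Big).
\]
Thus $\eE[w(S_k(y))]\ge\frac{\mu}{\mu+1}\eE[w(S_k(x^\star))]$ for every $k$. By~\eqref{eq:abel}, $\eE[\cW(y,v,w)]\ge\frac{\mu}{\mu+1}U_v(0,1)$, and Step~1 finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:laminar}}\label{sec:prooflaminar}

\begin{proof}
Number the groups so that $|G_1|\ge\dots\ge|G_p|$, and put
\[
\gamma_s\coloneqq(1-\beta_s)\prod_{t<s:\ G_t\supseteq G_s}\beta_t\ \ge\ 0.
\]
If $i\in G_s$ and $t<s$, then by hypothesis $i\in G_t$ exactly when $G_t\supseteq G_s$. Hence $\sum_{s:\,i\in G_s}\gamma_s$ telescopes to $1-c_i$, and every set $S$ of items satisfies
\[
c(S)=|S|-\sum_{s=1}^p\gamma_s\,|S\cap G_s|.
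\]
Fix $k$, and let $S\coloneqq S_k(\tilde x)$ and $S^\star\coloneqq S_k(x^\star)$. The constraints say that $|S\cap G_s|\ge|S^\star\cap G_s|$ for all $s$, so $c(S^\star)\ge c(S)$.

Let $\tau\ge0$ be the $k$-th largest latent utility. Then $w_i\ge\tau$ on $S^\star$ and $w_i\le\tau$ elsewhere. With $c_{\min}\coloneqq\min_ic_i>0$, we obtain
\begin{align*}
\hat w(S^\star)-\hat w(S)&=\sum_{i\in S^\star\triangle S}c_i\,|w_i-\tau|+\tau\big(c(S^\star)-c(S)\big)\\
&\ge c_{\min}\sum_{i\in S^\star\triangle S}|w_i-\tau|=c_{\min}\big(w(S^\star)-w(S)\big),
\end{align*}
where the last equality uses $|S|=|S^\star|$. Since $x^\star$ is feasible, summing over $k$ by~\eqref{eq:abel} gives
\[
0\ \ge\ \cW(x^\star,v,\hat w)-\cW(\tilde x,v,\hat w)\ \ge\ c_{\min}\big(\cW(x^\star,v,w)-\cW(\tilde x,v,w)\big)\ \ge\ 0.\qedhere
\]
\end{proof}

\subsection{Proof of Fact~\ref{fact:counter}}\label{sec:proofcounter}

\begin{proof}
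Take $G_1=\{1,3\}$, $G_2=\{2,3\}$, $v=(1,1)$, and $w=(10,10,9,9)$, so that $\hat w=(5,5,\frac94,9)$. The rankings of optimal latent utility are $(1,2)$ and $(2,1)$. Both have observed utility $10$, and each of their prefixes contains at most one item of each group. Each prefix of $(3,4)$ contains exactly one item of each group. So any $L$ that admits an optimal ranking also admits $(3,4)$, whose observed utility is $\frac{45}{4}>10$. Hence $\tilde x$ is never $(1,2)$ or $(2,1)$.
\end{proof}

\noindent If every item is required to lie in some group, add $G_3=\{1,2,3,4\}$. This multiplies all observed utilities by $\beta_3$ and gives all rankings the same prefix counts in $G_3$, so the conclusion is unchanged.

\end{document}
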